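\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{The optimal rate for private measurement of distance correlation\\ between data held by two parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately distance covariance can be measured when the two variables are held by different parties and one of them sends a single differentially private message. For $n$ bounded records, a privacy parameter $\epsilon\le1$ and a sender's dimension $p$, the minimax mean squared error is, up to absolute constants,
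\[
\frac{1}{n\epsilon^2}\,\min\Bigl\{L,\ \sqrt{L\log(1+p/L)}\Bigr\},\qquad L=\log(e\,n\epsilon^2),
\]
whenever $n\epsilon^2\ge1$. The same rate holds for distance correlation with distance variances bounded below, while squared distance covariance has rate $1/(n\epsilon^2)$ in every dimension. Our protocol satisfies pure differential privacy. The lower bounds cover every $(\epsilon,\delta)$-private message with $\delta\le1/n$, including messages that process all the records jointly.
\end{abstract}

\section{Introduction}
Distance correlation \citep{szekely} vanishes exactly when two random vectors are independent. \citet{vpr} asked how to measure it privately when the samples of the two vectors are stored in different places. We study the best accuracy possible in their model.

\medskip\noindent\textbf{Problem statement:} Alice holds $X_1,\dots,X_n\in\R^p$ and Bob holds the matching records $Y_1,\dots,Y_n\in\R^q$. Alice sends one differentially private message, which Bob combines with his raw data. What is the smallest error with which he can estimate distance covariance and distance correlation?

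\subsection{Motivation}
The estimator of \citet{vpr} adds Gaussian noise to random projections of Alice's data and evaluates the usual statistic on the result. Their error bound (Theorem~2 there) does not tend to zero with $n$. This reflects the estimator itself. For $p=q=1$, noise of variance $\sigma^2$ multiplies the integrand in \eqref{eq:def} below by $e^{-\sigma^2t^2}$, so the estimator has the wrong limit for every dependent pair.

A second difficulty is that distance covariance is the square root of a quadratic statistic. An error of $n^{-1/2}$ in that statistic can become an error of $n^{-1/4}$ in its root when the dependence is weak. Weak dependence is the case that matters in applications such as feature screening \citep{li}.

\subsubsection{Earlier work on private estimation of dependence}
\begin{enumerate}
\item \textbf{Nonlinear dependence.} \citet{pitest} continue the work of \citet{vpr} in the same one-way model. They approximate a distance-based test statistic up to a factor $1\pm\eta$ and an additive term. When one curator holds both variables, kernel dependence measures can be released by adding noise to the final statistic \citep{kusner,kim}. That option is not available here.

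\item \textbf{Linear dependence across two parties.} \citet{mcgregor} prove lower bounds for private inner products. \citet{cac} find the minimax rates for the correlation of two scalar variables, and \citet{acc} treat linear regression up to logarithmic factors. \citet{amorino} study componentwise local privacy. The effective sample size $n\epsilon^2$ is familiar from this literature, and our baseline lower bound of order $1/(n\epsilon^2)$ is of the same kind.

\item \textbf{Quadratic statistics under local privacy.} These are studied by \citet{bell}, \citet{brs} and \citet{ghazi}. The last paper is the closest to our upper bounds. It combines a factorization of the kernel, a random projection and a vector randomizer. For a kernel of bounded factorization norm on $k$ points it obtains mean squared error $O(\log k/(n\epsilon^2))$. Our estimator of the \emph{squared} distance covariance follows this recipe. For the square root, such a guarantee yields only a mean squared error of order $(n\epsilon^2)^{-1/2}$. Shared random projections were used for locally private testing by \citet{acft}.

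\item \textbf{Other ideas that we use.} Our randomizer is a Gaussian variant of that of \citet{djw}; see also \citet{asi}. Our lower bound uses the pinning idea of \citet{montanari} and \citet{rt}, by which revealing a few random coordinates makes the others nearly independent. It also chooses the hard hypotheses after seeing the mechanism, as is done in local privacy by, for example, \citet{issartel}. A cost of adaptation under privacy arises for density estimation in \citet{ccv}.
\end{enumerate}

\subsection{Contributions}
Throughout, $0<\epsilon\le1$, the records lie in the closed Euclidean unit balls $\B^p$ and $\B^q$, and
\begin{equation}\label{eq:H}
N=n\epsilon^2\ge1,\qquad L=\log(eN),\qquad H=\min\Bigl\{L,\sqrt{L\log(1+p/L)}\Bigr\}.
\end{equation}
Balls of radii $r_x,r_y$ multiply the mean squared error for distance covariance by $r_xr_y$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.
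\begin{enumerate}
\item We give an $\epsilon$-private protocol that estimates the sample distance covariance of every dataset with mean squared error at most $CH/N$, and its square with mean squared error at most $C/N$ (Theorem~\ref{thm:upper}). The same bounds hold for the population quantities.
\item We prove matching lower bounds for all $n,\epsilon,p,q$ as above (Theorem~\ref{thm:lower}). The minimax risk for population distance covariance is therefore of order
\[
\frac{\sqrt p}{N}\quad(p\le L),\qquad\quad
\frac{\sqrt{L\log(ep/L)}}{N}\quad(L\le p\le N),\qquad\quad
\frac{L}{N}\quad(p\ge N).
\]
Corollary~\ref{cor} gives the same rate for distance correlation. In particular the rate $1/N$ is unattainable when $p$ and $N$ both grow.
\item For the lower bound we show that, under weak dependence, an arbitrary private message together with Bob's data can be simulated from a Gaussian linear model whose design has small Frobenius norm (Lemma~\ref{lem:reduce}).
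\end{enumerate}

\section{Preliminaries}
The definition of differential privacy and the standard inequalities that we use are stated in Appendix~\ref{app:prelim}.

\subsection{Non-private distance correlation}
\textbf{Population distance covariance.} For random vectors $\bx\in\B^p$ and $\by\in\B^q$, it is the number $\cV=\cV(\bx,\by)\ge0$ given by
\begin{equation}\label{eq:def}
\cV^2=\int\frac{|f_{\bx,\by}(t,s)-f_\bx(t)f_\by(s)|^2}{a_pa_q|t|^{1+p}|s|^{1+q}}\,dt\,ds,
\qquad a_p=\frac{\pi^{(p+1)/2}}{\Gamma((p+1)/2)},
\end{equation}
where $f$ denotes a characteristic function. The quantity written $\Omega$ by \citet{vpr} is $\cV^2$.

We use the following representation \citep{lyons,sejdinovic}. There is a map $\phi$ from $\R^p$ to a separable Hilbert space $\mathcal H$ with $\phi(0)=0$ and $\|\phi(x)-\phi(x')\|^2=2|x-x'|$. If $\psi$ is the corresponding map on $\R^q$, then
\begin{equation}\label{eq:HS}
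\cV=\bigl\|\E[\phi(\bx)\otimes\psi(\by)]-\E\phi(\bx)\otimes\E\psi(\by)\bigr\|,
\end{equation}
where tensors carry the Hilbert--Schmidt norm. Expanding the square shows that
\begin{equation}\label{eq:neg}
\Bigl\|\sum_i\alpha_i\phi(x_i)\Bigr\|^2=-\sum_{i,j}\alpha_i\alpha_j|x_i-x_j|\qquad\text{whenever }\sum_i\alpha_i=0 .
\end{equation}

\noindent\textbf{Population distance correlation.} This is $\cR=\cV(\bx,\by)/\sqrt{\cV(\bx,\bx)\cV(\by,\by)}\in[0,1]$. The two factors under the root are called distance variances.

\subsection{Sample estimators of distance correlation}
Write $V=V(\bX,\bY)$ and $R$ for these quantities at the empirical distribution of the data. Put $\psi_i=\psi(Y_i)-n^{-1}\sum_j\psi(Y_j)$ and $b_{ij}=\ip{\psi_i}{\psi_j}$. The matrix $(-b_{ij})$ is the doubly centered matrix of the distances $|Y_i-Y_j|$, so Bob can compute it. We have
\[
V=\Bigl\|\frac1n\sum_i\phi(X_i)\otimes\psi_i\Bigr\|,\qquad \|\psi_i\|\le2,\qquad V\le2 .
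\]
The last bound is Cauchy--Schwarz, with $\|\phi(X_i)\|^2\le2$ and $n^{-1}\sum_i\|\psi_i\|^2\le2$. Likewise $\cV\le2$. For i.i.d.\ records, each of the three expectations in \eqref{eq:HS} is estimated by an average of bounded independent vectors. Hence
\begin{equation}\label{eq:sampling}
\E(V-\cV)^2\le C/n .
\end{equation}

\section{Method}
\subsection{Approach}
Alice compresses each $\phi(X_i)$ to about $k$ coordinates before privatizing it. A small $k$ distorts $V$ and a large $k$ accumulates noise. The best choice is $k\approx NV^2$, which Alice cannot compute because $V$ depends on Bob's data. She therefore encodes all dyadic values of $k$ at once, and Bob chooses among them. To lower the privacy cost of doing so, she encodes the leading directions of $\phi$ exactly and projects only the remainder at random.

Let $h=\min\{p,L\}$. Since $u\log2\le\log(1+u)$ on $[0,1]$ and $\log(1+u)\le u$,
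\begin{equation}\label{eq:hH}
\tfrac45\sqrt h\le H\le h\le N .
\end{equation}
Let $k_0$ and $k_1$ be the smallest powers of two that are at least $8h$ and $8N$ respectively. The set of \emph{levels} is $\mathcal K=\{k_0,2k_0,\dots,k_1\}$.

\begin{lemma}\label{lem:width}
There are nested subspaces $E_k\subset\mathcal H$, $k\in\mathcal K$, with $\dim E_k\le k$, such that $w_k=\sup_{x\in\B^p}\operatorname{dist}(\phi(x),E_k)$ satisfies $\sum_{k\in\mathcal K}w_k^2\le CH$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:width}.
\end{proof}

\subsubsection{Sketches for distance covariance}
A \emph{sketch} is specified by a set $\mathcal J\subseteq\mathcal K$ and nested subspaces $E_k$, $k\in\mathcal J$, with $\dim E_k\le k$. Let $P_k$ be the orthogonal projection onto $E_k$, define $w_k$ as in the lemma, and put
\[
\Lambda=1+\sum_{k\in\mathcal J}w_k^2,\qquad r=C_0\sqrt\Lambda .
\]
The absolute constant $C_0\ge3$ is fixed in Appendix~\ref{app:decomp}. For $k\in\mathcal J$ and $j\le k$, let $\gamma_{k,j}$ be independent continuous centered Gaussian processes on $\B^p$ with covariance $\ip{(I-P_k)\phi(x)}{(I-P_k)\phi(x')}$. Define
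\[
G_k=k^{-1/2}(\gamma_{k,1},\dots,\gamma_{k,k}),\qquad
F=\bigl(P_{\max\mathcal J}\,\phi,\ (G_k)_{k\in\mathcal J}\bigr),\qquad
F_k=(P_k\phi,\ G_k).
\]
In an orthonormal basis adapted to the nested subspaces, $F_k$ consists of at most $2k$ of the coordinates of $F$. If $p<L$, the processes are drawn conditionally on the event
\[
\mathcal E=\Bigl\{\sup_{x\in\B^p}|F(x)|\le r\Bigr\}.
\]
The function $F$ does not depend on the data. Its clipped version is $\bar F=F\min\{1,r/|F|\}$, and $\bar F_k$ denotes the coordinates of $\bar F$ that correspond to $F_k$.

\subsection{Choosing the noise for differential privacy}
Let $g_1,\dots,g_n$ be independent standard Gaussian vectors of the same dimension as $F$. For each $i$ Alice draws a sign $o_i\in\{\pm1\}$ with mean
\[
\tanh(\epsilon/8)\,\frac{|\bar F(X_i)|}{r}\,\sign\ip{g_i}{\bar F(X_i)},
\]
and releases $Z_i=\sigma o_ig_i$, where $\sigma=\sqrt{\pi/2}\;r/\tanh(\epsilon/8)$. Changing $X_i$ changes the probability of either sign by a factor of at most $(1+\tanh(\epsilon/8))/(1-\tanh(\epsilon/8))=e^{\epsilon/4}$. So the release is $(\epsilon/4)$-private, even if $F$ and the $g_i$ are public. Since $\E[g\sign\ip gu]=\sqrt{2/\pi}\,u/|u|$, we have
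\begin{equation}\label{eq:Z}
\E[Z_i\mid F]=\bar F(X_i),\qquad \E[Z_iZ_i^T\mid F]=\sigma^2I,\qquad \sigma^2/n\le C\Lambda/N .
\end{equation}
Let $Z_{i,k}$ be the coordinates of $Z_i$ that correspond to $F_k$. Bob's statistics at level $k$ are
\[
U_k=\frac1{n^2}\sum_{i\ne j}b_{ij}\ip{Z_{i,k}}{Z_{j,k}},\qquad \widehat V_k=\sqrt{\max\{U_k,0\}} .
\]

\subsubsection{Choosing the level}
Put $\Delta^2=H/N$. The protocol uses three independent sketches. The level $\hat k$ in step 2(b) exists because $k_1\Delta^2\ge8H\ge4$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{center}\textsf{Multilevel estimator}\end{center}
\begin{enumerate}
\item \textbf{Alice's side:} She sends four items.
\begin{enumerate}
\item The release for the \emph{pilot} sketch, with $\mathcal J=\{k_0\}$ and $E_{k_0}=\{0\}$.
\item The release for the \emph{multilevel} sketch, with $\mathcal J=\mathcal K$ and the subspaces of Lemma~\ref{lem:width}.
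\item The release for the \emph{top} sketch, with $\mathcal J=\{k_1\}$ and $E_{k_1}=\{0\}$.
\item The number $\widehat V_X$, equal to $V(\bX,\bX)$ plus Laplace noise of scale $32/(n\epsilon)$.
\end{enumerate}
\item \textbf{Bob's side:}
\begin{enumerate}
\item He computes $\widehat V_{k_0}$ from the pilot sketch and calls it $\widetilde V$. If $\widetilde V^2\le k_0\Delta^2$, he sets $\widehat V=\widetilde V$.
\item Otherwise he takes the smallest $\hat k\in\mathcal K$ with $\hat k\Delta^2\ge\min\{\widetilde V^2,4\}$, and sets $\widehat V=\widehat V_{\hat k}$, computed from the multilevel sketch.
\item He sets $\widehat\Omega=U_{k_1}$, computed from the top sketch.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\end{center}
We have $\Lambda=3$ for the pilot and top sketches, and $\Lambda\le CH$ for the multilevel sketch.

\subsection{Utility results}
To separate the effects of projection, clipping and privacy noise, define
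\[
W_k=\Bigl\|\frac1n\sum_iF_k(X_i)\otimes\psi_i\Bigr\|,\qquad
\bar W_k=\Bigl\|\frac1n\sum_i\bar F_k(X_i)\otimes\psi_i\Bigr\| .
\]

\begin{theorem}[\textbf{Decomposition theorem}]\label{thm:decomp}
Fix the data, a sketch and a level $k\in\mathcal J$. The terms of
\[
U_k-V^2=(W_k^2-V^2)+(\bar W_k^2-W_k^2)+(U_k-\bar W_k^2)
\]
are controlled as follows.
\begin{enumerate}
\item[(a)] $W_k^2=V^2Q$, where $Q>0$ is a function of $F$ with $\E(Q-1)^2\le C/k$, $\E(1-Q^{-1/2})^2\le C/k$ and $\E Q^{-2}\le C$.
\item[(b)] $\E(\bar W_k-W_k)^4\le C/N^2$.
\item[(c)] $\E[(U_k-\bar W_k^2)^2\mid F]\le C(\bar W_k^2\Lambda/N+k\Lambda^2/N^2)$.
\end{enumerate}
Consequently,
\begin{equation}\label{eq:level}
\E(U_k-V^2)^2\le C\Bigl(\frac{V^4}{k}+\frac{k\Lambda^2}{N^2}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:decomp}.
\end{proof}

\begin{theorem}[\textbf{Error bound}]\label{thm:upper}
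Alice's message is $\epsilon$-differentially private. For every dataset in $(\B^p\times\B^q)^n$,
\[
\E(\widehat V-V)^2\le\frac{CH}{n\epsilon^2},\qquad \E(\widehat\Omega-V^2)^2\le\frac{C}{n\epsilon^2}.
\]
For i.i.d.\ records the same bounds hold with $\cV$ in place of $V$.
\end{theorem}
\begin{proof}
Each of the four items is $(\epsilon/4)$-private; the last one is treated in Section~\ref{sec:var}. The error bounds are proved in Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[\textbf{Matching lower bound}]\label{thm:lower}
Let $p,q\ge1$ and $0\le\delta\le1/n$. Let $M$ be the output of any $(\epsilon,\delta)$-differentially private mechanism applied to $\bX$, and let $\widehat T$ be any estimator based on $(M,\bY)$. Then
\[
\sup\E(\widehat T-\cV)^2\ge\frac{cH}{n\epsilon^2},\qquad
\sup\E(\widehat T-\cR)^2\ge\frac{cH}{n\epsilon^2},\qquad
\sup\E(\widehat T-\cV^2)^2\ge\frac{c}{n\epsilon^2}.
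\]
The records are i.i.d., and the suprema are over the laws on $\B^p\times\B^q$ whose two distance variances are at least $1/20$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By \eqref{eq:sampling}, the first lower bound also applies to worst-case estimation of the sample statistic $V$ once $H/\epsilon^2$ exceeds an absolute constant.

Suppose that Alice knew $V$ within a constant factor and that $V^2\ge k_0/N$. By \eqref{eq:level}, a single level $k\asymp NV^2$ would then give mean squared error $C/N$. The lower bound exploits her ignorance of this scale. It shows that the information a message carries about $\cV$, summed over many dyadic scales of $\cV$, is bounded, so that some scale is poorly served.

\subsubsection{Privatizing the distance variance}\label{sec:var}
We have
\[
V(\bX,\bX)=\Bigl\|\frac1{2n^2}\sum_{i,j}\bigl(\phi(X_i)-\phi(X_j)\bigr)^{\otimes2}\Bigr\| .
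\]
Every summand has norm at most $4$, and replacing a record changes fewer than $2n$ of them. The global sensitivity is thus at most $8/n$; compare \citet{kusner} and \citet{kim}. Hence $\widehat V_X$ is $(\epsilon/4)$-private, and its noise has variance at most $C/N$. Given $v>0$, Bob puts
\[
\hat a=\max\{\widehat V_X,v\},\qquad \hat b=\max\{V(\bY,\bY),v\},\qquad
\widehat R=\min\Bigl\{1,\ \widehat V\big/\sqrt{\hat a\hat b}\Bigr\}.
\]

\begin{corollary}\label{cor}
If both sample distance variances are at least $v$, then $\E(\widehat R-R)^2\le CH/(v^2N)$. For i.i.d.\ records the same statement holds with population quantities in place of sample quantities. For each fixed $v\le1/20$, the minimax risk for $\cR$ is therefore of order $H/N$.
\end{corollary}
\begin{proof}
Let $a,b\ge v$ be the two distance variances. The number $\sqrt{ab/(\hat a\hat b)}$ lies between $a/\hat a$ and $b/\hat b$. Since $R\le1$,
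\[
|\widehat R-R|\le\frac{|\widehat V-V|}{v}+R\,\Bigl|\sqrt{ab/(\hat a\hat b)}-1\Bigr|
\le\frac{|\widehat V-V|+|\hat a-a|+|\hat b-b|}{v}.
\]
Taking a maximum with $v$ does not increase the distance to $a$ or $b$, so Theorem~\ref{thm:upper} gives the first claim. The population case is identical, with \eqref{eq:sampling} applied also to $(\bx,\bx)$ and $(\by,\by)$. The lower bound is in Theorem~\ref{thm:lower}.
\end{proof}

\section{Computational complexity}
If the vectors $g_i$ are shared randomness, the message consists of $3n$ bits and one real number. Otherwise Alice sends the $Z_i$, which are $O(nN)$ numbers. Bob never needs the function $F$.

A simple version of the protocol takes $E_k=\{0\}$ at every level, replaces both $h$ and $H$ by $L$, and omits the conditioning on $\mathcal E$. Then $\Lambda=1+2|\mathcal K|\le CL$, and the proof for the case $p\ge L$ gives mean squared error $CL/N$ in every dimension. This is optimal when $p$ is at least a fixed positive power of $N$. In this version Alice needs the Gaussian processes only at her own data. She can draw them from one factorization of the matrix $(|X_i|+|X_j|-|X_i-X_j|)_{ij}$. In exact arithmetic the two parties then use $O(n^2(p+q)+n^3)$ operations. We make no running-time claim for the version that uses Lemma~\ref{lem:width}.

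\section{Conclusion}
One private message suffices to estimate distance covariance consistently in any dimension, and the optimal mean squared error is of order $H/(n\epsilon^2)$. The optimum is attained by privatizing the records one at a time. Access to her whole dataset improves Alice's worst-case risk by at most a constant factor, and so does allowing $\delta\le1/n$.

\section{Future work}
Our results concern bounded records, $\epsilon\le1$ and one-way communication. We do not determine the rates under moment assumptions, for large $\epsilon$, or for protocols in which Bob replies privately. We have not optimized the constants or evaluated the protocol empirically.

\appendix
\section{Proof of the decomposition theorem}\label{app:decomp}
We drop the index $k$ from $W_k$ and $\bar W_k$.

\paragraph{The conditioning event.}
Let $p<L$, so that $k_0\ge8p$, and consider the unconditioned processes. The canonical metric of $\gamma_{k,j}$ is at most $\sqrt{2|x-x'|}$. In this metric $\B^p$ has diameter at most $2$ and is covered by $(1+4/u^2)^p$ balls of radius $u$. Dudley's inequality gives $\E\sup_x\gamma_{k,j}(x)\le C\sqrt p$. Chevet's inequality then gives
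\[
\E\sup_x|G_k(x)|\le C\bigl(w_k+\sqrt{p/k}\bigr).
\]
By Gaussian concentration, applied on finite subsets of $\B^p$, this supremum has variance at most $w_k^2/k$. Therefore
\[
\E\sup_x|F(x)|^2\le2+C\sum_{k\in\mathcal J}(w_k^2+p/k)\le C\Lambda .
\]
By Markov's inequality we can fix $C_0\ge3$ so that $\PP(\mathcal E)\ge1/2$. Conditioning on $\mathcal E$ then at most doubles the expectation of a nonnegative variable.

\paragraph{Part (a).}
It suffices to treat the unconditioned processes. We have
\[
W^2=\Bigl\|\frac1n\sum_iP_k\phi(X_i)\otimes\psi_i\Bigr\|^2+\frac1k\sum_{j=1}^k\Bigl\|\frac1n\sum_i\gamma_{k,j}(X_i)\psi_i\Bigr\|^2 .
\]
The $k$ vectors in the last sum are i.i.d.\ centered Gaussian, with expected squared norm $\|n^{-1}\sum_i(I-P_k)\phi(X_i)\otimes\psi_i\|^2$. So $\E W^2=V^2$. If $V=0$, take $Q=1$. Otherwise diagonalize the common covariance of these vectors. This shows that $Q=W^2/V^2$ is a convex combination of the constant $1$ and of variables distributed as $\chi^2_k/k$. By convexity and $k\ge8$,
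\[
\E(Q-1)^2\le\frac2k,\qquad \E Q^{-1}\le\frac k{k-2},\qquad \E Q^{-2}\le\frac{k^2}{(k-2)(k-4)}\le3 .
\]
Jensen's inequality also gives $\E Q^{-1/2}\ge1$. Hence $\E(1-Q^{-1/2})^2\le\E Q^{-1}-1\le2/(k-2)$.

\paragraph{Part (b).}
By the triangle inequality,
\[
|\bar W-W|\le\frac2n\sum_i(|F(X_i)|-r)_+ .
\]
If $p<L$, this is zero. If $p\ge L$, then $k_0\ge8L$. For fixed $x$ we have $\E|F(x)|^2\le2\Lambda$, so $r\ge\E|F(x)|+1$. The random coordinates of $F(x)$ are independent Gaussians of variance at most $2/k_0$. Gaussian concentration gives, for $u\ge0$,
\[
\PP(|F(x)|>r+u)\le e^{-k_0(1+u)^2/4}\le N^{-2}e^{-2u^2}.
\]
Thus $\E(|F(x)|-r)_+^4\le CN^{-2}$, and (b) follows by convexity.

\paragraph{Part (c).}
Condition on $F$. Put $u_i=\bar F_k(X_i)$ and $\zeta_i=Z_{i,k}-u_i$. Then $|u_i|\le r\le\sigma$. By \eqref{eq:Z}, the $\zeta_i$ are independent and centered, have covariance at most $\sigma^2I$, and have dimension at most $2k$. Since $\bar W^2=n^{-2}\sum_{i,j}b_{ij}\ip{u_i}{u_j}$,
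\[
U_k-\bar W^2=-\frac1{n^2}\sum_ib_{ii}|u_i|^2
+\frac2n\sum_i\Bigl\langle\zeta_i,\frac1n\sum_{j\ne i}b_{ij}u_j\Bigr\rangle
+\frac2{n^2}\sum_{i<j}b_{ij}\ip{\zeta_i}{\zeta_j}.
\]
Recall that $|b_{ij}|\le4$. The first term has modulus at most $4\sigma^2/n$.

The vector $n^{-1}\sum_jb_{ij}u_j$ is the image of $\psi_i$ under the operator $n^{-1}\sum_ju_j\otimes\psi_j$, so its norm is at most $2\bar W$. The second term therefore has second moment at most $(4\sigma^2/n)(2\bar W+4\sigma/n)^2$.

The summands of the third term are orthogonal, and $\E\ip{\zeta_i}{\zeta_j}^2\le2k\sigma^4$. Its second moment is thus at most $64k\sigma^4/n^2$. Now (c) follows from $\sigma^2/n\le C\Lambda/N$.

\paragraph{The consequence.}
Put $\kappa=|\bar W-W|$, so that $|\bar W^2-W^2|\le2W\kappa+\kappa^2$. Part (a) gives $\E W^4\le CV^4$. With (b) and Cauchy--Schwarz we get
\[
\E(\bar W^2-W^2)^2\le C(V^2/N+1/N^2),\qquad \E\bar W^2\le C(V^2+1/N).
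\]
Adding the three contributions gives
\[
\E(U_k-V^2)^2\le C\bigl(V^4/k+V^2\Lambda/N+k\Lambda^2/N^2\bigr).
\]
The middle term is the geometric mean of the other two, which proves \eqref{eq:level}. \qed

\subsection{Proof of the error bound}\label{app:upper}
The bound for $\widehat\Omega$ is \eqref{eq:level} with $\Lambda=3$, $k=k_1\asymp N$ and $V\le2$. For $\widehat V$ we use the elementary inequality
\begin{equation}\label{eq:root}
\bigl(\sqrt{\max\{U,0\}}-w\bigr)^2\le\min\Bigl\{\frac{(U-w^2)^2}{w^2},\ |U-w^2|\Bigr\}\qquad(U\in\R,\ w\ge0),
\end{equation}
where the first bound is omitted if $w=0$.

\paragraph{The pilot.}
Let $W,\bar W,Q$ and $F$ refer to the pilot sketch. Combine Theorem~\ref{thm:decomp}(c) with the first bound in \eqref{eq:root} if $\bar W^2\ge\sqrt{k_0}/N$, and with the second otherwise. In both cases
\[
\E[(\widetilde V-\bar W)^2\mid F]\le C\sqrt{k_0}/N\le C\Delta^2,
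\]
where the last step uses $k_0\le16h$ and \eqref{eq:hH}. Put $f=\widetilde V-W$. Parts (a) and (b), with Cauchy--Schwarz for the clipping term, give
\begin{equation}\label{eq:pilot}
\E[(1+Q^{-1})f^2]\le C\Delta^2,\qquad \E\widetilde V^2\le C(V^2+\Delta^2).
\end{equation}

\paragraph{Bob keeps the pilot.}
Let $\mathcal A=\{\widetilde V^2\le k_0\Delta^2\}$. On this event $W^2\le2k_0\Delta^2+2f^2$, so
\[
(W-V)^2=W^2(1-Q^{-1/2})^2\le2k_0\Delta^2(1-Q^{-1/2})^2+2(1+Q^{-1})f^2 .
\]
By (a) and \eqref{eq:pilot}, $\E[(\widetilde V-V)^2\mathbf 1_{\mathcal A}]\le C\Delta^2$.

\paragraph{Bob selects a level.}
Outside $\mathcal A$ we have
\begin{equation}\label{eq:khat}
\widetilde V\ge\Delta,\qquad \min\{\widetilde V^2,4\}\le\hat k\Delta^2\le2\widetilde V^2 .
\end{equation}
The last inequality follows from the definition of $\mathcal A$ if $\hat k=k_0$, and from minimality otherwise. The multilevel sketch is independent of the pilot and has $\Lambda/N\le C\Delta^2$. By \eqref{eq:level} and \eqref{eq:root}, the mean squared error of $\widehat V_{\hat k}$ given the pilot is at most
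\[
C\min\Bigl\{\frac{V^2}{\hat k}+\frac{\hat k\Delta^4}{V^2},\ \ V^2+\sqrt{\hat k}\,\Delta^2\Bigr\}.
\]
If $V\le\Delta$, the second expression is at most $\Delta^2+\sqrt2\Delta\widetilde V$. Its expectation is at most $C\Delta^2$ by \eqref{eq:pilot}.

If $V>\Delta$, then \eqref{eq:khat} and $V\le2$ bound the first expression by
\[
\Delta^2\bigl(1+V^2/\widetilde V^2+2\widetilde V^2/V^2\bigr).
\]
Here $V/\widetilde V=Q^{-1/2}W/\widetilde V\le Q^{-1/2}(1+|f|/\Delta)$. So \eqref{eq:pilot} again bounds the expectation over $\mathcal A^c$ by $C\Delta^2$.

This proves $\E(\widehat V-V)^2\le CH/N$. The population bounds follow from \eqref{eq:sampling}, $V+\cV\le4$ and $N\le n$. \qed

\section{Low-dimensional approximation of the distance features}\label{app:width}
We prove Lemma~\ref{lem:width}. Here and in Appendix~\ref{app:lower} we use the binomial series
\[
1-\sqrt{1-u}=\sum_{l\ge1}c_lu^l\qquad(|u|\le1).
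\]
Its coefficients and its tails $t_m=\sum_{l>m}c_l=4^{-m}\binom{2m}{m}$ satisfy
\begin{equation}\label{eq:tails}
0<c_l\le l^{-3/2},\qquad \frac1{2\sqrt{m+1}}\le t_m\le\frac1{\sqrt{m+1}}\quad(m\ge0).
\end{equation}

\paragraph{The subspaces.}
Let $\mathbf s(x)=(2x,1-|x|^2)/(1+|x|^2)$, a unit vector in $\R^{p+1}$, and let $a(x)=2^{-1/4}\sqrt{1+|x|^2}$. Direct computation gives
\[
|x-x'|=a(x)a(x')\sqrt{1-\ip{\mathbf s(x)}{\mathbf s(x')}} .
\]
So the sequence of tensors $\Phi(x)=(\sqrt{c_l}\,a(x)\,\mathbf s(x)^{\otimes l})_{l\ge1}$ satisfies
\[
\ip{\Phi(x)}{\Phi(x')}=a(x)a(x')-|x-x'| .
\]
By \eqref{eq:neg}, $\|\sum\alpha_i\phi(x_i)\|\le\|\sum\alpha_i\Phi(x_i)\|$ whenever $\sum\alpha_i=0$. Hence there is a linear contraction $\mathcal T$ with $\mathcal T(\Phi(x)-\Phi(0))=\phi(x)$ for all $x$. We extend it by zero on the orthogonal complement of these differences.

Let $\mathcal S_m$ be the image under $\mathcal T$ of the direct sum of the symmetric tensors of degrees $1,\dots,m$, with $\mathcal S_0=\{0\}$. Its dimension is less than $D_m=\binom{p+m+1}{m}$. For $x\in\B^p$, the part of $\Phi(x)$ of degree above $m$ has squared norm $a(x)^2t_m\le\sqrt2\,t_m$. Therefore
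\[
\operatorname{dist}(\phi(x),\mathcal S_m)^2\le6t_m .
\]
Take $E_k=\mathcal S_{m(k)}$, where $m(k)$ is the largest $m$ with $D_m\le k$. Since $\mathcal K$ consists of at most $CL$ powers of two,
\begin{equation}\label{eq:sumw}
\sum_{k\in\mathcal K}w_k^2\le6\sum_{l\ge1}c_l\,\#\{k\in\mathcal K:k<D_l\}\le C\sum_{l\ge1}c_l\min\{L,\log D_l\}.
\end{equation}

\paragraph{Bounding the sum.}
The last sum is at most $L$, because $\sum c_l=1$. It remains to bound it by $C\sqrt{L\lambda}$, where $\lambda=\log(1+p/L)$. The identity $\sum_lD_lu^l=(1-u)^{-p-2}$ at $u=l/(l+p)$ gives
\[
\log D_l\le l\log(1+p/l)+3p\log(1+l/p).
\]

Suppose that $p\le L$. Both terms on the right, multiplied by $l^{-3/2}$, decrease in $l$. The last sum in \eqref{eq:sumw} is therefore at most
\[
\sqrt p\int_0^\infty\bigl[u^{-1/2}\log(1+1/u)+3u^{-3/2}\log(1+u)\bigr]du\le C\sqrt p\le C\sqrt{L\lambda}.
\]

Suppose that $p>L$, so that $\lambda\ge\log2$, and put $l_0=L/\lambda$. The terms with $l>l_0$ contribute at most $Lt_{\lfloor l_0\rfloor}\le\sqrt{L\lambda}$. For the others use $\log D_l\le l(3+\log(1+p/l))$. For $0<u\le l_0$ we have
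\[
\log(1+p/u)\le\log(1+\lambda p/L)+\log(l_0/u)\le2\lambda+\log(l_0/u).
\]
These terms thus contribute at most
\[
\int_0^{l_0}u^{-1/2}\bigl(3+2\lambda+\log(l_0/u)\bigr)du\le C\lambda\sqrt{l_0}=C\sqrt{L\lambda}.
\]
This proves the lemma. \qed

\section{Proof of the lower bound}\label{app:lower}
Fix Alice's mechanism. Any shared randomness is regarded as part of $M$. In all our examples $\by$ is a uniform sign, placed on a coordinate axis of $\R^q$. Then $\psi(\by)-\E\psi(\by)$ is $\by$ times a fixed unit vector, so
\begin{equation}\label{eq:signY}
\cV(\by,\by)=1,\qquad \cV(\bx,\by)=\|\E[\by\,\phi(\bx)]\| .
\end{equation}
We repeatedly use the chain rule for Kullback--Leibler divergence, with the following $\chi^2$ bound. The divergence of a sign with mean $a$ from a sign with mean $b$ is at most
\begin{equation}\label{eq:klsign}
(a-b)^2/(1-b^2).
\end{equation}

\subsection{What the message reveals about one record}
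\begin{lemma}\label{lem:post}
Let the $X_i$ be i.i.d.\ on a finite set, with masses $\pi_z\ge1/(2N)$. Write $X_{-i}$ for all records other than $X_i$. Then
\[
\E\bigl(\PP(X_i=z\mid M,X_{-i})-\pi_z\bigr)^2\le12\epsilon^2\pi_z^2 .
\]
\end{lemma}
\begin{proof}
Condition on $X_{-i}$. Let $\mathsf P_z$ be the law of $M$ when $X_i=z$, let $\mathsf P=\sum_{z'}\pi_{z'}\mathsf P_{z'}$, and let $\rho=d\mathsf P_z/d\mathsf P\in[0,2N]$. The posterior probability of $z$ is $\pi_z\rho$. Averaging the privacy inequalities gives, for every event $D$,
\[
\mathsf P_z(D)\le e^\epsilon\mathsf P(D)+\delta,\qquad \mathsf P(D)\le e^\epsilon\mathsf P_z(D)+\delta .
\]
Hence $\E_{\mathsf P}(\rho-e^\epsilon)_+\le\delta$ and $\E_{\mathsf P}(e^{-\epsilon}-\rho)_+\le\delta$. The distance $u$ from $\rho$ to $[e^{-\epsilon},e^\epsilon]$ therefore satisfies $\E_{\mathsf P}u^2\le(2N+1)\delta\le3\epsilon^2$. Finally,
\[
\E_{\mathsf P}(\rho-1)^2\le2(e^\epsilon-1)^2+2\E_{\mathsf P}u^2\le12\epsilon^2. \qedhere
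\]
\end{proof}

\subsection{The baseline bound}
Let $\bx$ be a uniform sign on a coordinate axis of $\R^p$, and let $I$ be an independent fair bit. If $I=1$, put $\by=\bx$. Otherwise let $\by$ be a sign with mean $t\bx$, where $0\le t\le1$. Both distance variances equal $1$, and $\cV=\cR=(1+t)/2$.

Give Bob the bits $I_1,\dots,I_n$ as well. The joint law of $M$, these bits and $(Y_i:I_i=1)$ does not depend on $t$. Reveal the remaining $Y_i$ one at a time. For $t=0$ they are independent uniform signs. In general, what has been revealed before $Y_i$ is a function of $(M,X_{-i})$ and of randomness independent of $(M,\bX)$. By Jensen's inequality and Lemma~\ref{lem:post}, the conditional mean of $Y_i$ has second moment at most
\[
t^2\,\E\bigl(\E[X_i\mid M,X_{-i}]\bigr)^2\le12t^2\epsilon^2 .
\]
So the law of Bob's observations at $t$ has divergence at most $12Nt^2$ from their law at $0$.

For $t=1/(5\sqrt N)$, the total variation distance is at most $1/2$. Each of $\cV$, $\cR$ and $\cV^2$ changes by at least $t/2$. Le Cam's inequality gives the lower bound $c/N$ for all three.

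This proves the claim about $\cV^2$. Since $H\le h$, it also proves the other two claims when $h$ is bounded. \emph{From now on, $h$ exceeds a sufficiently large absolute constant.}

\subsection{A family of weakly dependent distributions}
Let $d=\lfloor e^{h/80}\rfloor$. Then $\log d\asymp h$ and $d\le(eN)^{1/80}\le N^{1/40}$. Put $\mu^2=h/(20p)$. There are unit vectors $z_1,\dots,z_d\in\R^p$ with $|\ip{z_a}{z_b}|\le\mu$ for $a\ne b$. Indeed, for independent uniform points of $\{\pm p^{-1/2}\}^p$, Hoeffding's inequality bounds the probability of failure by $d(d-1)e^{-p\mu^2/2}<1$.

Consider the matrix
\[
K_{ab}=1-\frac{|z_a-z_b|}{\sqrt2}=\sum_{l\ge1}c_l\ip{z_a}{z_b}^l .
\]
Every matrix $(\ip{z_a}{z_b}^l)_{ab}$ is positive semidefinite. Let $l_*=\lceil h/\log(20p/h)\rceil$. For $l\ge l_*$ we have $d\mu^l\le de^{-h/2}\le1/2$, so this matrix is at least $I/2$ by diagonal dominance. By \eqref{eq:tails},
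\[
K\succeq\tau I,\qquad \tau=\frac1{4\sqrt{l_*}} .
\]
Treating the cases $h=p$ and $h=L$ separately, we find
\begin{equation}\label{eq:tau}
\tau h\ge c\min\bigl\{h,\sqrt{h\log(20p/h)}\bigr\}\ge cH,\qquad\text{and in particular}\quad\tau\ge c/\sqrt h .
\end{equation}

Since $\tr K=d$, at least half of the eigenvalues of $K$ are at most $2$. Intersect the span of their eigenvectors with $\mathbf 1^\perp$, and let $\Pi$ be the orthogonal projection onto the intersection. Its rank is at least $d/2-1\ge d/3$. Thus $K'=\Pi K\Pi$ satisfies
\begin{equation}\label{eq:Kprime}
0\preceq K'\preceq2I,\qquad \tr K'\ge\tau d/3 .
\end{equation}

Let $\bx$ equal $0$ with probability $1/2$, and each $z_a$ with probability $1/(2d)$. Put
\[
\eta=d^2/\sqrt N,\qquad \Theta=\{\theta\in\R^d:\ \theta\perp\mathbf 1,\ \|\theta\|_\infty\le\eta\}.
\]
Note that $\eta\le1/4$ and $N\eta^{5/2}=d^5N^{-1/4}\le d^{-5}$. For $\theta\in\Theta$, let $\by$ be a sign with conditional mean $\theta(\bx)$, where $\theta(z_a)=\theta_a$ and $\theta(0)=0$. Then $\by$ is uniform. By \eqref{eq:neg} and \eqref{eq:signY},
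\begin{equation}\label{eq:Vtheta}
\cV^2=\frac{\sqrt2}{4d^2}\,\theta^TK\theta .
\end{equation}

The distance variance $\cV(\bx,\bx)\le2$ does not depend on $\theta$. It is the Hilbert--Schmidt norm of the covariance operator of $\phi(\bx)$. Because of the atom at $0$, that operator dominates $\frac12(\E\phi(\bx))^{\otimes2}$. The average of $|z_a-z_b|^2$ over all pairs $(a,b)$ is at most $2$, so
\[
\cV(\bx,\bx)\ge\frac12\|\E\phi(\bx)\|^2=\frac18\Bigl(2-\frac1{d^2}\sum_{a,b}|z_a-z_b|\Bigr)\ge\frac{2-\sqrt2}8>\frac1{20}.
\]
The family is therefore admissible in Theorem~\ref{thm:lower}. On it, $\cR$ equals $\cV$ times a known factor that is at least $1/\sqrt2$. So it suffices to prove the bound for $\cV$.

\subsection{Reduction to a Gaussian linear model}
Given $M$, the records may be dependent. The next lemma shows that this dependence is nearly invisible through Bob's data.

\begin{lemma}\label{lem:reduce}
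There is a random $n\times d$ matrix $A$ such that the law of $(M,A)$ does not depend on $\theta$, $\E\|A\|_F^2\le5N/d$, and for every $\theta\in\Theta$,
\[
\operatorname{TV}\bigl((M,\bY),\ (M,\sign(A\theta+\xi))\bigr)\le4\sqrt{N\eta^{5/2}} .
\]
Here $\xi\sim\mathcal N(0,I_n)$ is independent of $(M,A)$, and the sign is taken coordinatewise.
\end{lemma}

\begin{proof}
Let $\chi_i\in\R^d$ have coordinates $\mathbf 1\{X_i=z_a\}-1/(2d)$. For $\theta\in\Theta$ we have $\theta(X_i)=\ip\theta{\chi_i}$ and $|\theta|^2\le d\eta^2$. Put $\bar m_i=\E[\chi_i\mid M,X_{-i}]$. Lemma~\ref{lem:post} gives
\begin{equation}\label{eq:budget}
\sum_i\E|\bar m_i|^2\le3N/d .
\end{equation}

\emph{Construction of $A$.} Let $T=(T_1,\dots,T_n)$ be i.i.d.\ uniform on $[0,1]$, independent of everything else. For $s\in[0,1]$ define
\[
\mathcal F_i(s)=\sigma\bigl(M,\ T,\ (X_j:j\ne i,\ T_j\le s)\bigr),\qquad m_i(s)=\E[\chi_i\mid\mathcal F_i(s)] .
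\]
Each $m_i(s)$ is a martingale in $s$ that ends at $\bar m_i$. Consider the first $\lceil\eta^{-1/2}\rceil$ consecutive intervals of length $\eta$, all of which lie in $[0,1]$. Martingale increments are orthogonal. By \eqref{eq:budget}, one of these intervals, say $[s,s+\eta]$, satisfies
\begin{equation}\label{eq:pin}
\sum_i\E|m_i(s+\eta)-m_i(s)|^2\le3N\sqrt\eta/d,\qquad s\le\sqrt\eta .
\end{equation}
Fix this $s$, which does not depend on $\theta$. Put $S=\{j:T_j\le s\}$ and $m_i=m_i(s)$. Since $T$ is independent of $(\bX,M)$, the vector $m_i$ is a function of $(M,S,X_{S\setminus\{i\}})$. Let the $i$th row of $A$ be $\sqrt{\pi/2}\;m_i^T\mathbf 1\{i\notin S\}$. By \eqref{eq:budget}, $\E\|A\|_F^2\le5N/d$.

We pass from $\bY$ to $\sign(A\theta+\xi)$ in three steps.

\emph{Step 1: discarding Bob's data on $S$.} Obtain $\bY'$ from $\bY$ by replacing the coordinates in $S$ with fresh uniform signs. Condition on $S$. Reveal $M$ and the coordinates outside $S$, which have the same law in both vectors. Then reveal the coordinates in $S$ one at a time. The mean of $Y_i$, given $M$ and any other coordinates of $\bY$, is a conditional expectation of $\ip\theta{\bar m_i}$. Since $\PP(i\in S)=s$, the bounds \eqref{eq:klsign} and \eqref{eq:budget} give
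\[
\operatorname{KL}\bigl((M,S,\bY)\,\|\,(M,S,\bY')\bigr)\le s\sum_i\E\ip\theta{\bar m_i}^2\le3N\eta^{5/2}.
\]

\emph{Step 2: making the other coordinates independent.} Let $\mathcal D=(M,S,X_S)$ and $\beta_i=\ip\theta{m_i}\mathbf 1\{i\notin S\}$. We have $|\beta_i|\le\eta$, because $\ip\theta{m_i}$ is a conditional expectation of $\theta(X_i)$. Given $\mathcal D$, let $\bY''$ consist of independent signs with means $\beta_i$.

To compare $\bY'$ with $\bY''$, we realize the law of $\bY'$ in another way. Using fresh randomness, let $\widetilde Y_j$ be a sign with mean
\[
\frac{1-s}{\eta}\,\theta(X_j)\,\mathbf 1\{s<T_j\le s+\eta\}\in[-1,1].
\]
Given $(\bX,M,S)$ these signs are independent. Their means are $\theta(X_j)$ for $j\notin S$ and $0$ for $j\in S$. So $(\bX,M,S,\widetilde{\bY})$ has the same law as $(\bX,M,S,\bY')$.

Let $\mathcal G_i=\sigma(M,S,X_{S\setminus\{i\}},\widetilde Y_1,\dots,\widetilde Y_{i-1})$. On $\{i\notin S\}$, the mean of $\widetilde Y_i$ given $\mathcal D$ and the earlier signs is $\ip\theta{\E[\chi_i\mid\mathcal G_i]}$. On $\{i\in S\}$ it is $0=\beta_i$. Now $\mathcal G_i$ is contained in the $\sigma$-field generated by $\mathcal F_i(s+\eta)$ and the fresh randomness, and $m_i$ is $\mathcal G_i$-measurable. Hence
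\[
\E[\chi_i\mid\mathcal G_i]-m_i=\E[m_i(s+\eta)-m_i(s)\mid\mathcal G_i].
\]
By \eqref{eq:klsign}, Jensen's inequality and \eqref{eq:pin},
\[
\operatorname{KL}\bigl((\mathcal D,\bY')\,\|\,(\mathcal D,\bY'')\bigr)\le\frac{d\eta^2}{1-\eta^2}\cdot\frac{3N\sqrt\eta}{d}\le4N\eta^{5/2}.
\]

\emph{Step 3: passing to Gaussian noise.} Take $\xi$ independent of $\mathcal D$. Given $\mathcal D$, the coordinates of $\sign(A\theta+\xi)$ are independent with means $\int_0^{\beta_i}e^{-\pi u^2/4}du$. Such a mean has modulus at most $\eta$ and differs from $\beta_i$ by at most $\pi|\beta_i|^3/12$. Also $\sum_i\E\beta_i^2\le3N\eta^2$. By \eqref{eq:klsign},
\[
\operatorname{KL}\bigl((\mathcal D,\bY'')\,\|\,(\mathcal D,\sign(A\theta+\xi))\bigr)\le N\eta^6\le N\eta^{5/2}.
\]

Apply Pinsker's inequality to each step, and keep only $M$ and the vector of signs. The lemma follows because $\sqrt{3/2}+\sqrt2+\sqrt{1/2}<4$.
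\end{proof}

\subsection{Finding a hard scale}
Let $g\sim\mathcal N(0,I_d)$ be independent of $(M,A,\xi)$. For $u>0$ define
\[
\theta_u=\frac u\alpha\,\Pi g,\qquad\text{where}\quad\alpha^2=\frac{\sqrt2}{4d^2}\tr K'\ge\frac\tau{9d}.
\]
Let $\mathsf G_u$ be the law of $(M,A,A\theta_u+\xi)$. Given $(M,A)$, the last component has law $\mathcal N(0,I+u^2B)$, where
\[
B=A\Pi A^T/\alpha^2,\qquad \E\tr B\le45N/\tau .
\]
Put
\[
J=\lfloor\tfrac14\log_2d\rfloor,\qquad \omega^2=\frac{J\tau}{20000\,N},\qquad u_j=2^j\omega\quad(0\le j<J).
\]
By \eqref{eq:tau}, $\omega^2\ge cH/N$.

\paragraph{Summing the information over scales.}
For $y\ge0$, the divergence of $\mathcal N(0,1+y)$ from $\mathcal N(0,1)$ is $\frac12(y-\log(1+y))\le y^2/4$. Also $(u_j+\omega)^2-u_j^2\le3u_j\omega$. Summing over the eigenvalues $\nu$ of $B$ gives
\[
\operatorname{KL}(\mathsf G_{u_j+\omega}\,\|\,\mathsf G_{u_j})\le\frac94\,\omega^2\;\E\sum_\nu\nu\,\frac{u_j^2\nu}{(1+u_j^2\nu)^2}.
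\]
For each $\nu>0$, the numbers $u_j^2\nu$ form a geometric progression of ratio $4$. Since $y/(1+y)^2\le\min\{y,1/y\}$, the last fraction sums over $j$ to at most $8/3$. Therefore
\[
\sum_{j<J}\operatorname{KL}(\mathsf G_{u_j+\omega}\,\|\,\mathsf G_{u_j})\le6\omega^2\,\E\tr B\le J/50 .
\]
Fix a $j$ whose divergence is at most $1/50$. By Pinsker's inequality,
\begin{equation}\label{eq:close}
\operatorname{TV}(\mathsf G_{u_j+\omega},\mathsf G_{u_j})\le1/10 .
\end{equation}

\paragraph{Two priors.}
Let $u\in\{u_j,u_j+\omega\}$. Then $u\le2^J\omega\le d^{1/4}\omega$, and so
\[
u/\alpha\le d^{3/4}\sqrt{J/N}\le d/\sqrt N .
\]
Put $Q_g=g^TK'g/\tr K'$. It has mean $1$, and by \eqref{eq:Kprime} its variance is $2\tr(K'^2)/(\tr K')^2\le12/(\tau d)$. Consider the event
\[
\mathcal C=\bigl\{|g|\le d,\ \ |Q_g-1|\le\tfrac14d^{-1/4}\bigr\}.
\]
Markov's and Chebyshev's inequalities give $\PP(\mathcal C^c)\le1/d+192/(\tau\sqrt d)$. By \eqref{eq:tau}, this tends to zero as $h\to\infty$, uniformly in the other parameters.

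On $\mathcal C$ we have $\|\theta_u\|_\infty\le d^2/\sqrt N$, so $\theta_u\in\Theta$. By \eqref{eq:Vtheta}, the corresponding distance covariance is $u\sqrt{Q_g}$. It differs from $u$ by at most $u|Q_g-1|\le\omega/4$.

Take as priors the laws of $\theta_{u_j}$ and $\theta_{u_j+\omega}$ conditioned on $\mathcal C$. Under the first, $\cV\le u_j+\omega/4$. Under the second, $\cV\ge u_j+3\omega/4$. To compare the two resulting laws of $(M,\bY)$, apply Lemma~\ref{lem:reduce} under each prior, remove the conditioning on $\mathcal C$, and use \eqref{eq:close}. Their total variation distance is at most
\[
8d^{-5/2}+2\PP(\mathcal C^c)+\frac1{10}\le\frac12 .
\]
By Le Cam's inequality, every estimator has mean squared error at least $\omega^2/64\ge cH/N$ for some $\theta\in\Theta$. This completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Preliminaries for differential privacy and probability}\label{app:prelim}
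\begin{definition}
A randomized map $M$ on $(\B^p)^n$ is $(\epsilon,\delta)$-differentially private if
\[
\PP(M(\bX)\in D)\le e^\epsilon\,\PP(M(\bX')\in D)+\delta
\]
for every measurable $D$ and all $\bX,\bX'$ that differ in one record. It is $\epsilon$-differentially private if this holds with $\delta=0$.
\end{definition}
The parameters of independent $\epsilon$-private releases add. If replacing a record changes a real statistic by at most $a$, then adding Laplace noise of scale $a/\epsilon$ makes it $\epsilon$-private \citep{dwork}.

The first three facts below can be found in \citet[Chapters 5 and 8]{vershynin}, with the classical sharp constants in the first one in \citet{blm}. The last two are in \citet[Chapter 2]{tsybakov}.
\begin{enumerate}
\item \textbf{Gaussian concentration.} If $g$ is a standard Gaussian vector and $f$ is $a$-Lipschitz, then $\Var f(g)\le a^2$ and $\PP(f(g)>\E f(g)+u)\le e^{-u^2/(2a^2)}$ for $u\ge0$.
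\item \textbf{Dudley's inequality.} Let $\gamma$ be a centered Gaussian process whose index set has covering numbers $\mathsf N(u)$ in the canonical metric. If $\int_0^\infty\sqrt{\log\mathsf N(u)}\,du$ is finite, then $\gamma$ has a continuous version and $\E\sup\gamma$ is at most $C$ times this integral.
\item \textbf{Chevet's inequality.} If $\gamma_1,\dots,\gamma_k$ are independent copies of such a process and $\E\gamma(x)^2\le w^2$ for all $x$, then $\E\sup_x|(\gamma_j(x))_{j\le k}|\le C(\sqrt k\,w+\E\sup\gamma)$.
\item \textbf{Pinsker's inequality.} $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$.
\item \textbf{Le Cam's inequality.} Suppose that a real parameter is at most $a$ under one prior and at least $a+b$ under another, where $b>0$. If the two resulting laws of the observations are within total variation distance $1/2$, then every estimator has maximal mean squared error at least $b^2/16$.
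\end{enumerate}

\end{document}
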